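\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\allowdisplaybreaks

\title{Simultaneous Inference for High-Dimensional Binary Time Series\\ Beyond the Cube-Root Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a sparse $d$-dimensional generalized binary vector autoregression observed $n$ times, Dai and Zhang (2025) gave a Gaussian approximation for a post-selection estimator, and a bootstrap that requires $\log d=o(n^{1/4})$. For least squares, skewness destroys the Gaussian approximation once $\log d$ is of order $n^{1/3}$. This paper constructs an estimator with the same asymptotic covariance as least squares for which the Gaussian approximation and a wild bootstrap hold whenever $\log d=o(n^{1/2})$. The innovations may be skewed and dependent across coordinates. No estimator with this limit law can improve the exponent $1/2$. When the innovations are only locally dependent, we further prove a Gaussian approximation for likelihood roots, which gives asymptotically exact simultaneous intervals in the whole range $\log d=o(n)$.
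\end{abstract}

\section{Introduction}

Many time series record only whether something happened: a price rose, or a link of a network was present. The generalized binary vector autoregressive (gbVAR) model of Jentsch and Reichmann \cite{JR} describes $d$ such series by a signed coefficient matrix $\A$. To read a dependence graph from an estimate of $\A$, one needs intervals that cover all its entries at once.

Dai and Zhang \cite{DZ} studied this problem for sparse $\A$. Their main theorem states that a post-selection estimator $\wt\A$ satisfies
\begin{equation}\label{eq:DZ}
\sup_x\big|\PP(\sqrt n|\wt\A-\A|_{\max}\le x)-\PP(|Z|_\infty\le x)\big|=o(1)
\end{equation}
for a Gaussian vector $Z$. No rate is given, and their bootstrap theorem requires $\log d=o(n^{1/4})$. A sharper central limit theorem alone cannot extend this range very far, since even for independent data the Gaussian approximation of a maximum can fail at $\log d\asymp n^{1/3}$ \cite{FK}. Yet the support of $\A$ can be learned until $\log d$ is of order $n$.

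We fill this gap by changing the statistic. Put $L=\log(dn)$ and suppose that the rows of $\A$ have boundedly many nonzero entries, as in \cite{DZ}.
\begin{enumerate}
\item We combine least-squares fits on a long and a short segment, giving the short one a small negative weight. The weight cancels the leading term of every joint third cumulant, including the contributions of serial dependence and of the random Gram matrix. The resulting estimator has a Gaussian approximation over all rectangles with error $O\{(L^2/n)^{1/6}\}$, at no asymptotic cost in variance (Theorem \ref{thm:GA}). A wild bootstrap without kernel or bandwidth is valid in the same range (Theorem \ref{thm:boot}).
\item Ordinary least squares fails at $\log d\asymp n^{1/3}$. When $\log d\ge10\sqrt n$, no estimator satisfies our Gaussian approximation over the whole model (Theorem \ref{thm:lower}).
\item If the innovations are locally dependent, the largest likelihood root behaves like a maximum of independent normal variables for all $\log d=o(n)$ (Theorem \ref{thm:LR}). Without local dependence, Bonferroni likelihood intervals remain valid in that range.
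\end{enumerate}

Section \ref{sec:lit} reviews earlier work and Section \ref{sec:model} describes the model. Section \ref{sec:est} gives the procedures, Section \ref{sec:asy} their theory, and Section \ref{sec:con} concludes. All proofs are in the appendices.

\medskip\noindent\textbf{Notation.}
For a vector, matrix or tensor, $|\cdot|_1$ is the sum of the absolute entries, $|\cdot|_\infty=|\cdot|_{\max}$ is the largest absolute entry, and $\ip\cdot\cdot$ is the entrywise inner product. The Euclidean norm is $|\cdot|$, and $\iota_j$ is the $j$th unit vector. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. We assume $d\ge3$ and $n\ge16$. With $\rho,\kappa,s$ as in Section \ref{sec:model}, the letters $C$ and $1/c$ denote positive numbers that may change from line to line and are at most $C_0s^{k_0}$. Here $C_0$ depends only on $(\rho,\kappa)$ and $k_0$ is absolute. The same applies to the constants in $O(\cdot)$.

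\section{Related literature}\label{sec:lit}

\textbf{Inference for high-dimensional autoregressions.}
The closest work on the model is \cite{DZ}, which adapts the post-selection method of Zhang \cite{Z23}. Debiased estimators \cite{KKP,DJM} answer a complementary question. They avoid a lower bound on the nonzero coefficients, which both \cite{DZ} and this paper need, and they impose further conditions on the covariance structure.

\medskip\noindent\textbf{Gaussian approximation of maxima.}
The theory started in \cite{CCK13}. For bounded independent vectors the worst-case error is now known to be of order $(\log^3d/n)^{1/2}$; see \cite{CCK23,CCKK26,Opt26} and the lower bound of \cite{FK}. Theorems for time series and martingales \cite{ZW,CCW,SS,Phys26} include skewed independent vectors as a special case, so they face the same barrier.

The range $\log d=o(\sqrt n)$ is known for independent observations when skewness is assumed to be absent. Das and Lahiri \cite{DL} treat independent coordinates with vanishing odd moments, and \cite[Theorem 4.2]{CCK23} treats vectors with zero third moments and a Gaussian component. The result closest to our Theorem \ref{thm:GA} is \cite{Gap26}. For independent sums with a pairwise correlation gap and cancelling aggregate third moments, it obtains the sharp error $(\log d/n)^{1/2}+\log^2d/n$. Our error bound is weaker than that one. On the other hand, our data are serially dependent, our statistic is nonlinear, and the cancellation is produced by the estimator and is not assumed. Lower bounds for estimating a Gaussian tail from independent data, related to Theorem \ref{thm:lower}(ii), appear in \cite{Cram26}.

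\medskip\noindent\textbf{Origins of the techniques.}
Our estimator has the form of a generalized jackknife \cite{SGO}, tuned to skewness in place of bias. Weights whose cubes nearly cancel are used for scalar sums by Klartag and Sodin \cite{KS}. Lemma \ref{lem:smooth} combines the soft maximum of \cite{CCK13} with an integration by parts familiar from spin glasses \cite{Cha}. We also use Dobrushin's oscillation seminorm \cite{Dob} and perturbed test functions \cite{Kus}. The accuracy of likelihood roots in the tails is classical in fixed dimension \cite{BN}. Our joint version rests on exponential tilting \cite{BR} and on Nagaev's spectral method \cite{Nag,HH}.

\section{The gbVAR model and its dependence structure}\label{sec:model}

\begin{definition}[gbVAR(1) process]
Let $\A=(\alpha_{ij})\in\RR^{d\times d}$ and $\beta_i=1-\sum_j|\alpha_{ij}|>0$. Let $e_t\in\{0,1\}^d$ be i.i.d.\ vectors with mean $\mu_e$. At time $t$, coordinate $i$ selects $j$ with probability $|\alpha_{ij}|$. It then sets $X_{t,i}=X_{t-1,j}$ if $\alpha_{ij}>0$, and $X_{t,i}=1-X_{t-1,j}$ if $\alpha_{ij}<0$. With the remaining probability $\beta_i$ it sets $X_{t,i}=e_{t,i}$. The selections are independent over $(t,i)$ and independent of $(e_t)$.
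\end{definition}

We observe $X_0,\dots,X_n$ from the stationary process, whose marginal law is $\pi$. Write $S_i=\{j:\alpha_{ij}\ne0\}$, $S=\{(i,j):j\in S_i\}$ and $p=|S|$. The following conditions hold throughout, with constants $\rho,\kappa\in(0,1)$.
\begin{itemize}
\item[A1.] $\max_i\sum_j|\alpha_{ij}|\le\rho$, and $\kappa\le\mu_{e,i}\le1-\kappa$ for all $i$.
\item[A2.] $1\le\max_i|S_i|\le s$.
\item[A3.] The smallest eigenvalue of $\Sigma=\Cov(X_0)$ is at least $\kappa$.
\end{itemize}
These are the contraction, sparsity and eigenvalue conditions of \cite{DZ}, with their condition $\mu_{e,i}\in(0,1)$ made uniform. Their long-run covariance condition is not needed.

\subsection{Temporal dependence}
For a function $g$ of finitely many bits, let $\Delta_kg$ be the largest change in $g$ caused by flipping bit $k$. Put $[g]=\sum_k\Delta_kg$ and $\|g\|=\max|g|+[g]$. Then $\|fg\|\le\|f\|\|g\|$. For a function $g(y,y')$ of a transition, set $Pg(y)=\EE\{g(y,X_1)\mid X_0=y\}$. On functions of $y'$ alone, $P$ is the transition operator.

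\begin{proposition}\label{prop:mix}
(i) For functions of a transition, $\|Pg\|\le\|g\|$. For functions of a state, $\|P^hg-\pi g\|\le2\rho^h\|g\|$ for all $h\ge0$.

(ii) Suppose that for each $t$ the quantities $\Delta_kF$, summed over the bits of $X_t$, total at most $a$. Then the Doob martingale of $F(X_0,\dots,X_n)$, started at $\EE F$, has increments bounded by $a/(1-\rho)$. In particular,
\begin{equation}\label{eq:conc}
\PP\Big(\Big|\frac1n\sum_{t=1}^ng(X_{t-1},X_t)-\EE g(X_0,X_1)\Big|>x\Big)\le2\exp\Big\{-\frac{(1-\rho)^2nx^2}{4\|g\|^2}\Big\}.
\end{equation}
\end{proposition}

By (i), for a function $g$ of a state the series $\mathcal Rg=\sum_{h\ge0}(P^hg-\pi g)$ satisfies
\begin{equation}\label{eq:poisson}
\mathcal Rg-P\mathcal Rg=g-\pi g,\qquad\|\mathcal Rg\|\le C\|g\|.
\end{equation}

\subsection{Regression form and cross-sectional dependence}
Let $\phi_i(y)=(1,y_{S_i}^\top)^\top$, indexed by $\{0\}\cup S_i$. Then
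\[
m_i(y):=\EE(X_{1,i}\mid X_0=y)=\theta_i^\top\phi_i(y)\in[\kappa(1-\rho),\,1-\kappa(1-\rho)],
\]
where $\theta_i$ consists of an intercept and the $\alpha_{ij}$, $j\in S_i$. The errors $u_{t,i}=X_{t,i}-m_i(X_{t-1})$ are martingale differences. Put $G_i=\EE\phi_i(X_0)\phi_i(X_0)^\top$ and $w_{ij}=(G_i^{-1}\phi_i)_j$. Our Gaussian limit is
\[
Z\sim N(0,\Gamma),\qquad\Gamma=\Cov\big\{(w_{ij}(X_0)u_{1,i})_{(i,j)\in S}\big\}.
\]
Thus $\Gamma$ is the asymptotic covariance of least squares with known supports. The random selections keep the coordinates of $Z$ apart, whatever the joint law of $e_t$.

\begin{proposition}\label{prop:gap}
The eigenvalues of each $G_i$ lie in $[c,C]$. For every $y$, each $2\times2$ principal submatrix of $\Omega(y)=\Cov(X_1\mid X_0=y)$ has eigenvalues at least $c$. Moreover, $c\le\Var Z_a\le C$ and $\Var(Z_a\pm Z_b)\ge c$ for distinct $a,b\in S$.
\end{proposition}

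\section{Estimation and inference}\label{sec:est}

\subsection{A skewness-cancelling post-selection estimator}
Let $\bar X=n^{-1}\sum_{t=1}^nX_{t-1}$ and $\wh\Sigma^{(k)}=n^{-1}\sum_{t=1}^nX_{t-1+k}(X_{t-1}-\bar X)^\top$ for $k=0,1$. The first step below is the linear program of Han, Lu and Liu \cite{HLL}.

\begin{algo}[Estimation]\label{alg:est}
The inputs are a threshold $b_d$ and an integer $2\le q\le\sqrt n$.
\begin{enumerate}
\item For each $i$, let $\check\alpha_i$ minimize $|v|_1$ subject to $|\wh\Sigma^{(1)}_{i\cdot}-v^\top\wh\Sigma^{(0)}|_\infty\le4\sqrt{L/n}$. Set $\wh S_i=\{j:|\check\alpha_{ij}|>b_d\}$ and $\wh S=\{(i,j):j\in\wh S_i\}$.
\item Put $n_2=\lfloor(n-\sqrt n)/(q+1)\rfloor$ and $n_1=qn_2$. Regress $X_{t,i}$ on $(1,X_{t-1,\wh S_i})$ by least squares, once over $1\le t\le n_1$ and once over $n-n_2<t\le n$. Use pseudo-inverses if necessary. Collect the slopes in matrices $\wh\A^{(1)}$ and $\wh\A^{(2)}$ that vanish outside $\wh S$.
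\item Return
\[
\wt\A=\frac{\wh\A^{(1)}-q^{-2/3}\wh\A^{(2)}}{1-q^{-2/3}},\qquad\tau^2=\frac{1+q^{-1/3}}{n_1(1-q^{-2/3})^2}.
\]
\end{enumerate}
\end{algo}

\begin{remark}
A fit from $n_\nu$ observations has variance of order $n_\nu^{-1}$ and third cumulants of order $n_\nu^{-2}$. The weight $-q^{-2/3}$ therefore makes the leading third cumulants of the two terms cancel, while it adds only a fraction $q^{-1/3}$ to the variance. We refit by least squares, whereas \cite{DZ} refit all $d$ Yule--Walker equations of each row. Their limit covariance need not equal $\Gamma$.
\end{remark}

\subsection{Wild bootstrap and likelihood intervals}
In the next two algorithms, $\phi_i$ is formed from $\wh S_i$.

\begin{algo}[Wild bootstrap]\label{alg:boot}
Fit least squares on the whole sample, with Gram matrices $\wh G_i=n^{-1}\sum_t\phi_i(X_{t-1})\phi_i(X_{t-1})^\top$ and residuals $\wh u_{t,i}$. Draw i.i.d.\ standard normal variables $\gamma_t$ and set
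\[
Z^*_{ij}=n^{-1/2}\sum_{t=1}^n\gamma_t\{\wh G_i^{-1}\phi_i(X_{t-1})\}_j\,\wh u_{t,i},\qquad(i,j)\in\wh S.
\]
Let $c^*_{1-\alpha}$ be the $1-\alpha$ quantile of $|Z^*|_\infty$ under the conditional law $\PP^*$ given the data. Report the region $\{\A':|\wt\A-\A'|_{\max}\le\tau c^*_{1-\alpha}\}$.
\end{algo}

\begin{algo}[Likelihood intervals]\label{alg:LR}
On the set of $\vartheta$ with $0\le\vartheta^\top\phi_i(y)\le1$ for all $y$, define the concave function
\[
\ell_i(\vartheta)=\sum_{t=1}^n\big[X_{t,i}\log\{\vartheta^\top\phi_i(X_{t-1})\}+(1-X_{t,i})\log\{1-\vartheta^\top\phi_i(X_{t-1})\}\big].
\]
Put $\mathcal D_{ij}(v)=2\{\max\ell_i-\max_{\vartheta_j=v}\ell_i\}$. Given a critical value $z$, report $\{v:\mathcal D_{ij}(v)\le z^2\}$ for $(i,j)\in\wh S$, and $\{0\}$ for the other entries.
\end{algo}

For $(i,j)\in S$, the \emph{likelihood root} is $r_{ij}=\operatorname{sign}(\wh\theta_{ij}-\alpha_{ij})\mathcal D_{ij}(\alpha_{ij})^{1/2}$. Here $\wh\theta_i$ maximizes $\ell_i$, and everything is computed on the true support.

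\section{Asymptotic analysis}\label{sec:asy}

\subsection{Gaussian approximation and bootstrap consistency}

\begin{proposition}\label{prop:sel}
There is $K_0=K_0(\rho,\kappa)$ such that $\max_{i,j}|\check\alpha_{ij}-\alpha_{ij}|<K_0\sqrt{sL/n}$ with probability at least $1-1/n$.
\end{proposition}

Hence $\PP(\wh S=S)\ge1-1/n$ under the following condition.
\begin{itemize}
\item[A4.] $K_0\sqrt{sL/n}\le b_d\le\frac12\min_{(i,j)\in S}|\alpha_{ij}|$.
\end{itemize}
The proof of selection consistency in \cite{DZ} assumes signals of order at least $\log n\sqrt{\log d/n}$. For bounded $s$, A4 allows smaller signals.

\begin{theorem}\label{thm:GA}
Under A1--A4, uniformly over rectangles $E\subset\RR^S$,
\[
\big|\PP\{\wh S=S,\ \tau^{-1}(\wt\A-\A)_S\in E\}-\PP(Z\in E)\big|\le C(qL^2/n)^{1/5}.
\]
Consequently,
\[
\sup_x\big|\PP(\tau^{-1}|\wt\A-\A|_{\max}\le x)-\PP(|Z|_\infty\le x)\big|\le C(qL^2/n)^{1/5}.
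\]
\end{theorem}

\begin{theorem}\label{thm:boot}
Under A1--A4, with probability at least $1-C(L^2/n)^{1/7}$,
\[
\sup_x\big|\PP^*(|Z^*|_\infty\le x)-\PP(|Z|_\infty\le x)\big|\le C(L^2/n)^{1/7}.
\]
For every $\alpha\in(0,1)$, the coverage of Algorithm \ref{alg:boot} differs from $1-\alpha$ by at most $C\{(qL^2/n)^{1/5}+(L^2/n)^{1/7}\}$.
\end{theorem}

\begin{remark}
Take $q=\lceil(n/L^2)^{1/6}\rceil+1$. If $s$ is bounded and $\log d=o(\sqrt n)$, the error in Theorem \ref{thm:GA} is $O\{(L^2/n)^{1/6}\}=o(1)$, and $n\tau^2\to1$. The last convergence is slow: for $q=1000$ and large $n$, $n\tau^2$ is about $1.12$. Since $C$ is polynomial in $s$, the sparsity may also grow as a small power of $n$ when $\log d\le n^{1/2-\epsilon}$.
\end{remark}

\subsection{Optimality of the dimension range}

\begin{example}[Star model]
Let $p\le d-1$ and $\alpha_{i1}=1/2$ for $2\le i\le p+1$, with all other coefficients zero. The innovations have independent coordinates, with $\mu_{e,1}=\mu\in[1/4,1/2]$ and $\mu_{e,i}=1/2$ for $i\ge2$. Then A1--A3 hold with $\rho=1/2$, $\kappa=3/16$ and $s=1$. Also $\Gamma=\sigma_\mu^2I_p$, where $\sigma_\mu^2=3/\{16\mu(1-\mu)\}$.
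\end{example}

\begin{theorem}\label{thm:lower}
Fix $a>0$. In the star model, write $F_\mu(x)=\PP(|Z|_\infty\le x)$.

(i) Let $\mu=1/2$ and $\log p\sim an^{1/3}$. Let $\wh\A$ be full-sample least squares on the true supports. Then $\liminf_n\sup_x|\PP(\sqrt n|\wh\A-\A|_{\max}\le x)-F_\mu(x)|>0$.

(ii) Let $\log p\sim a\sqrt n$, $\mu_0=1/4$ and $\mu_1=1/4+1/(10\sqrt n)$. No estimator of $F_\mu$ is consistent in the supremum norm under both $\mu_0$ and $\mu_1$.

(iii) If in addition $a\ge10$, then for every estimator $\A'$, all deterministic $\tau_n>0$ and all large $n$,
\[
\max_{\mu\in\{\mu_0,\mu_1\}}\sup_x\big|\PP_\mu(\tau_n^{-1}|\A'-\A|_{\max}\le x)-F_\mu(x)\big|\ge1/8.
\]
\end{theorem}

\subsection{Likelihood roots beyond the square-root range}
Theorem \ref{thm:lower} exploits the dependence of $\Gamma$ on unknown parameters. Likelihood roots escape it when their joint limit is free of such parameters. A \emph{dependency graph} for $e_t$ is a graph on $\{1,\dots,d\}$ such that any two disjoint sets of coordinates with no edge between them are independent.

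\begin{theorem}\label{thm:LR}
Assume A1--A4 with fixed $\rho,\kappa,s$. Let $p\to\infty$ and $\log d=o(n)$, and fix $\alpha\in(0,1)$.

(i) If $e_t$ has a dependency graph with maximum degree at most $p^{o(1)}$, then
\[
\sup_{x\ge0}\Big|\PP\Big(\max_{(i,j)\in S}|r_{ij}|\le x\Big)-\{2\Phi(x)-1\}^p\Big|\to0.
\]
With $z$ defined by $\{2\Phi(z)-1\}^{|\wh S|}=1-\alpha$, Algorithm \ref{alg:LR} covers all entries of $\A$ with probability tending to $1-\alpha$.

(ii) Without any graph condition, the choice $2|\wh S|\bar\Phi(z)=\alpha$ gives coverage at least $1-\alpha-o(1)$.
\end{theorem}

\begin{remark}
Part (i) includes independent innovations, and independent blocks of size $p^{o(1)}$. It places no bound on the column sums of $\A$, so the series may be strongly dependent through hubs. If $\log d/n\to\infty$, even a single coefficient $\alpha_{1j}=1/2$ cannot be located. Indeed, with independent fair innovations the candidate models have pairwise Kullback--Leibler divergence $O(n)$, and Fano's inequality applies.
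\end{remark}

\section{Conclusion}\label{sec:con}
The cube-root limit on $\log d$ in gbVAR inference comes from the choice of statistic. Cancelling skewness extends the Gaussian approximation to $\log d=o(\sqrt n)$, and this exponent is optimal for the limit $N(0,\Gamma)$. Likelihood roots extend it to $\log d=o(n)$ under local dependence of the innovations. We do not claim that the error exponents $1/5$ and $1/7$ are optimal. All our procedures rely on the signal condition A4, and we have not studied their finite-sample performance.

\appendix

\section{Proofs for Section \ref{sec:model}}

\subsection{Proof of Proposition \ref{prop:mix}}
Run two copies from states $y$ and $y'$ with the same selections and innovations. After one step they differ at $i$ only if $i$ selects a coordinate where $y$ and $y'$ differ. Hence, the second bound following by induction,
\begin{equation}\label{eq:couple}
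\PP(X_{1,i}\ne X'_{1,i})\le\sum_j|\alpha_{ij}|1\{y_j\ne y_j'\},\qquad\PP(X_{h,i}\ne X'_{h,i})\le\rho^h.
\end{equation}
For a function of a state this gives $\Delta_jPg\le\sum_i|\alpha_{ij}|\Delta_ig$, so $[Pg]\le\rho[g]$. For a function of a transition, add to the right side the oscillation in bit $j$ of the first argument; this gives $[Pg]\le[g]$. Since $\max|g-\pi g|\le[g]$, part (i) follows.

For (ii), fix $X_0,\dots,X_{t-1}$ and couple the futures of two values of $X_t$. By \eqref{eq:couple}, the two conditional expectations of $F$ differ by at most $\sum_{h\ge0}a\rho^h$. Azuma's inequality with $a=\|g\|/n$ gives \eqref{eq:conc}.\qed

\subsection{Proof of Proposition \ref{prop:gap}}
The quadratic form of $G_i$ at $(v_0,v)$ is at least $\kappa|v|^2+(v_0+v^\top\EE X_{0,S_i})^2$. This is at least $\kappa(v_0^2+|v|^2)/(2s+1)$. The trace of $G_i$ is at most $s+1$.

Given $X_0=y$ and $e_1$, the $X_{1,i}$ are independent Bernoulli variables with means $f_i+\beta_ie_{1,i}$, where $f_i=f_i(y)\in[0,1-\beta_i]$. The expected conditional variance of $X_{1,i}$ is
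\[
(1-\mu_{e,i})f_i(1-f_i)+\mu_{e,i}(f_i+\beta_i)(1-f_i-\beta_i)\ge\kappa\beta_i(1-\beta_i).
\]
With $Y=\sum_iv_i\beta_ie_{1,i}$, it follows that
\[
v^\top\Omega(y)v\ge\Var Y+\kappa(1-\rho)\sum_iv_i^2(1-\beta_i).
\]
Also $\EE(X_{1,i}-\beta_ie_{1,i})^2\le2(1-\beta_i)$. If $v$ has at most two nonzero entries, A3 therefore gives
\[
\kappa|v|^2\le\Var(v^\top X_1)\le2\Var Y+8\sum_iv_i^2(1-\beta_i)\le\frac{8\,v^\top\Omega(y)v}{\kappa(1-\rho)}.
\]

Finally, $\EE\{w_{ij}\phi_i\}=\iota_j$. Thus $w_{ij}(X_0)$ is centered and has covariance $1\{j=l\}$ with $X_{0,l}$, $l\in S_i$. So $\EE w_{ij}^2=(\Sigma_{S_iS_i}^{-1})_{jj}\le1/\kappa$. Cauchy--Schwarz against $X_{0,j}$ gives $\EE w_{ij}^2\ge4$ and $\EE(w_{ij}\pm w_{ij'})^2\ge4$ for $j'\ne j$. Conditioning on $X_0$ and using the bound on $\Omega$ proves the claims on $Z$, both within a row and across two rows.\qed

\section{Proofs of the main results in Section \ref{sec:asy}}
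We use the lemmas of Appendix \ref{app:lem} and the Gaussian interpolation formula. It states that, for positive semidefinite $M_0,M_1$ and $M_r=M_0+r(M_1-M_0)$,
\begin{equation}\label{eq:interp}
\frac{d}{dr}\EE f\{N(0,M_r)\}=\tfrac12\ip{\EE\nabla^2f\{N(0,M_r)\}}{M_1-M_0}.
\end{equation}

\subsection{Proof of Proposition \ref{prop:sel}}
Put $\lambda=4\sqrt{L/n}$. We have $\wh\Sigma^{(1)}-\A\wh\Sigma^{(0)}=n^{-1}\sum_tu_t(X_{t-1}-\bar X)^\top$. By the Azuma--Hoeffding inequality, each average of $u_{t,i}$ or of $u_{t,i}X_{t-1,j}$ exceeds $\lambda/2$ in absolute value with probability at most $2e^{-8L}$. Combine this with \eqref{eq:conc} and a union bound. With probability at least $1-1/n$, every row $\alpha_i$ is feasible and $|\wh\Sigma^{(0)}-\Sigma|_{\max}\le K\lambda$, where $K=K(\rho)$.

On this event $|\check\alpha_i|_1\le|\alpha_i|_1\le1$. So $v=\check\alpha_i-\alpha_i$ satisfies $|v|_1\le2$ and $|v|_1\le2|v_{S_i}|_1\le2\sqrt s|v|$. Hence
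\[
\kappa|v|^2\le|v|_1|\Sigma v|_\infty\le2\sqrt s|v|(2\lambda+2K\lambda),
\]
which proves the claim.\qed

\subsection{Proof of Theorem \ref{thm:GA}}
Put $\varepsilon=n_2^{-1/2}\le2\sqrt{q/n}$, $\delta=(\varepsilon^2L^2)^{1/5}$ and $\psi=\sqrt L/\delta$. We may assume $\delta\le c$ for a small $c$, since otherwise the bound is trivial. Then $\sqrt L\le\psi\le1/\varepsilon$.

\emph{Step 1: reduction to independent segments.}
By Proposition \ref{prop:sel}, we may fit on the true supports at a cost of $1/n$. Restart a copy of the chain at time $n_1$ from an independent stationary state, using the same later selections and innovations. The copy is independent of the first segment. By \eqref{eq:couple}, it agrees with $X$ from time $n-n_2$ on, except with probability $d\rho^{\sqrt n}\le1/n$. So we may take the two segments to be independent stationary chains, indexed by $\nu=1,2$.

\emph{Step 2: expansion.}
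Let $g(y,y')$ list the entries of $\phi_i(y)\{y_i'-m_i(y)\}$ and $\phi_i(y)\phi_i(y)^\top-G_i$ over all rows $i$. These functions are centered and have norm at most $C$. Define
\[
D(y,y')=g(y,y')+\mathcal RPg(y')-\mathcal RPg(y),\qquad\Lambda=\Cov D(X_0,X_1).
\]
By \eqref{eq:poisson}, $PD=0$ and $\|D_a\|\le C$. For entries of the first kind, $D=g$.

Let $T_\nu$ be $n_\nu^{-1/2}$ times the sum of $D$ over segment $\nu$. By telescoping, it differs from the corresponding sum of $g$ by $O(\varepsilon)$ in each coordinate. Azuma's inequality gives $\max_\nu|T_\nu|_\infty\le C\sqrt L$ with probability at least $1-1/n$. On this event, expand each inverse Gram matrix as
\[
\wh G^{-1}=G^{-1}-G^{-1}(\wh G-G)G^{-1}+O(\varepsilon^2L).
\]
In the maximum norm, this yields
\[
\sqrt{n_\nu}(\wh\A^{(\nu)}-\A)_S=JT_\nu+n_\nu^{-1/2}Q(T_\nu,T_\nu)+O(\varepsilon+\varepsilon^2L^{3/2}).
\]
Here $J$ is linear, $Q$ is symmetric bilinear, and neither depends on $\nu$. In each output coordinate their coefficients have absolute sum at most $C$. Also $J\Lambda J^\top=\Gamma$.

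Put $\omega_1=(1+q^{-1/3})^{-1/2}$ and $\omega_2=-q^{-1/6}\omega_1$. Then
\begin{equation}\label{eq:weights}
\omega_1^2+\omega_2^2=1,\qquad\omega_1^3n_1^{-1/2}+\omega_2^3n_2^{-1/2}=0,
\end{equation}
and $W:=\tau^{-1}(\wt\A-\A)_S=\sum_\nu\omega_\nu\sqrt{n_\nu}(\wh\A^{(\nu)}-\A)_S$. Rotate to
\begin{equation}\label{eq:UV}
U=\omega_1T_1+\omega_2T_2,\qquad V=-\omega_2T_1+\omega_1T_2.
\end{equation}
The coefficient of $Q(U,U)$ in $W$ is $\sum_\nu\omega_\nu^3n_\nu^{-1/2}=0$. Therefore
\[
W=JU+B(U,V)+O(\varepsilon+\varepsilon^2L^{3/2}),\qquad B(u,v)=Q(\epsilon_1u+\epsilon_2v,\,v),
\]
with deterministic $\epsilon_1,\epsilon_2=O(\varepsilon)$.

\emph{Step 3: replacement by Gaussian vectors.}
For a bounded rectangle $E$, let $f$ be either function of Lemma \ref{lem:smooth}. Put $F(u,v)=f\{Ju+B(u,v)\}$ and $z=(u,v)$. Each coordinate $\varphi$ of the inner map is quadratic and satisfies
\[
|\nabla\varphi|_1\le C(1+|z|_\infty/\psi),\qquad|\nabla_v\varphi|_1\le C\varepsilon\psi(1+|z|_\infty/\psi),\qquad|\nabla^2\varphi|_1\le C\varepsilon.
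\]
By the chain rule, $F$ satisfies \eqref{eq:Fbounds}. Lemma \ref{lem:lind} then gives $|\EE F(U,V)-\EE F(U',V')|\le C\varepsilon^2\psi^4$, where $U',V'$ are independent $N(0,\Lambda)$ vectors.

\emph{Step 4: removal of the quadratic term.}
Write $B_a=k_a^\top v$ with $k_a=Q_a(\epsilon_1u+\epsilon_2v)$, where $Q_a$ is the matrix of the $a$th coordinate of $Q$. Gaussian integration by parts in $V'$ gives
\[
\frac d{dr}\EE f\{JU'+rB(U',V')\}=\epsilon_2\sum_a\operatorname{tr}(Q_a\Lambda)\,\EE\partial_af+r\sum_{a,b}\EE\big(\partial_{ab}f\;k_a^\top\Lambda\nabla_vB_b\big).
\]
Both $|k_a|_1$ and $|\nabla_vB_b|_1$ are at most $C\varepsilon|(U',V')|_\infty$. For $0\le r\le1$, the derivative is thus $O(\varepsilon\psi+\varepsilon^2\psi^2L)$. Since $JU'$ has the law of $Z$, Steps 1--4 give
\[
|\EE f(W)-\EE f(Z)|\le C(\varepsilon^2\psi^4+\varepsilon\psi+1/n)\le C\delta.
\]
Lemma \ref{lem:smooth} adds an error $C\sqrt L/\psi=C\delta$. Unbounded rectangles follow by monotone limits. The second assertion follows because $\wt\A-\A$ vanishes outside $S$ when $\wh S=S$.\qed

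\subsection{Proof of Theorem \ref{thm:boot}}
Now put $\delta=(L^2/n)^{1/7}$ and $\psi=\sqrt L/\delta$, so that $\psi^4/n=\delta^3$. Again we may assume $\delta\le c$. Given the data, $Z^*\sim N(0,\wh\Gamma)$, where $\wh\Gamma$ is an average of outer products.

Define $\Gamma^\circ$ by the same formula on the true supports, with one change. In computing $\wh G_i^{-1}$ and the least-squares error, truncate the entries of $\wh G_i-G_i$ and $n^{-1}\sum_t\phi_i(X_{t-1})u_{t,i}$ to $[-c,c]$. Take $c$ so small that the inverses stay bounded by $C$. Then $\Gamma^\circ$ is positive semidefinite. By \eqref{eq:conc} and Proposition \ref{prop:sel}, it equals $\wh\Gamma$ with probability at least $1-2/n$.

Expanding the products shows that each entry of $\Gamma^\circ$ is a $C$-Lipschitz function of at most $C$ averages $n^{-1}\sum_tg(X_{t-1},X_t)$ with $\|g\|\le C$. At the mean of these averages the function equals the corresponding entry of $\Gamma$. Within distance $c$ of that point its second derivatives are bounded by $C$. Its first-order Taylor remainder is therefore at most $C$ times the squared distance everywhere. By \eqref{eq:conc}, $|\EE\Gamma^\circ-\Gamma|_{\max}\le C/n$.

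The Doob martingale $\Gamma_t=\EE(\Gamma^\circ\mid X_0,\dots,X_t)$, with $\Gamma_{-1}=\EE\Gamma^\circ$, stays positive semidefinite. Its increments have entries at most $C/n$, by Proposition \ref{prop:mix}(ii). For $f$ from Lemma \ref{lem:smooth}, let $\Psi(M)=\EE f\{N(0,M)\}$ and $\Psi'(M)=\frac12\EE\nabla^2f\{N(0,M)\}$. Applying \eqref{eq:interp} twice gives
\[
\Psi(\Gamma_t)-\Psi(\Gamma_{t-1})=\ip{\Psi'(\Gamma_{t-1})}{\Gamma_t-\Gamma_{t-1}}+O(\psi^4/n^2).
\]
The first term on the right is a martingale difference bounded by $C\psi^2/n$. Also $|\Psi(\Gamma_{-1})-\Psi(\Gamma)|\le C\psi^2/n$. By Azuma's inequality, $|\Psi(\Gamma^\circ)-\Psi(\Gamma)|\le C\delta$ except with probability $2e^{-c/\delta}\le C\delta^2$.

The law of $|Z|_\infty$ is continuous. Apply the last bound to $f_\pm$ for the cubes whose radii are its quantiles of orders $k/\lceil1/\delta\rceil$, $1\le k<\lceil1/\delta\rceil$. A union bound and monotonicity in $x$ prove the first assertion. On that event, $c^*_{1-\alpha}$ lies between the quantiles of $|Z|_\infty$ of orders $1-\alpha\mp C\delta$. Theorem \ref{thm:GA} at these two deterministic points proves the second assertion.\qed

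\subsection{Proof of Theorem \ref{thm:lower}}
(i) The variables $\zeta_{t,i}=1\{X_{t,i}=X_{t-1,1}\}-3/4$, $2\le i\le p+1$, are i.i.d.\ and independent of the path $(X_{t,1})$. The error $\wh\alpha_{i1}-1/2$ is the sum of the averages of $\zeta_{t,i}$ over $\{t:X_{t-1,1}=0\}$ and over $\{t:X_{t-1,1}=1\}$. Both sets have size $n/2+O_\PP(\sqrt n)$. By Hoeffding's inequality, uniformly in $i$,
\[
\sqrt n(\wh\alpha_{i1}-1/2)=Y_i+O_\PP\big(\sqrt{\log p/n}\big),\qquad Y_i=2n^{-1/2}\sum_t\zeta_{t,i}.
\]
Let $\gamma\ne0$ be the skewness of $\zeta_{t,i}$. For $x\to\infty$ with $x=o(n^{1/4})$, Cram\'er's theorem \cite[Chapter VIII]{Pet} gives
\[
\PP(\pm Y_i>\sigma_\mu x)=(1+o(1))\,\bar\Phi(x)\exp\{\pm\gamma x^3/(6\sqrt n)\}.
\]
Choose $x$ with $2p\bar\Phi(x)=1$. Then $x^3/\sqrt n\to(2a)^{3/2}$, and the remainder above is $o_\PP(1/x)$. So
\[
\PP(\sqrt n|\wh\A-\A|_{\max}\le\sigma_\mu x)\to\exp[-\cosh\{\gamma(2a)^{3/2}/6\}]<e^{-1},
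\]
whereas $F_\mu(\sigma_\mu x)\to e^{-1}$.

(ii) and (iii). The law of the sample depends on $\mu$ only through $e_{-1,1},\dots,e_{n,1}$. The Kullback--Leibler divergence between the two laws is thus at most $(n+2)(\mu_1-\mu_0)^2/\{\mu_0(1-\mu_0)\}\to4/75$. By Pinsker's inequality, their total variation distance is eventually at most $1/6$.

Let $x_n$ be the median of $F_{\mu_0}$ and $z_k=x_n/\sigma_{\mu_k}$. Then $z_0^2\sim2a\sqrt n$ and $z_1^2/z_0^2=1+4/(15\sqrt n)+O(1/n)$. Hence $\bar\Phi(z_1)/\bar\Phi(z_0)\to e^{-4a/15}$ and
\[
F_{\mu_1}(x_n)\to2^{-\exp(-4a/15)}>1/2=F_{\mu_0}(x_n).
\]
A consistent estimator of $F_\mu$ would distinguish the two laws with vanishing errors, which is impossible. This proves (ii).

For $a\ge10$ the limit exceeds $0.95$. The matrix $\A$ is the same under both laws, so the two probabilities of $\{\tau_n^{-1}|\A'-\A|_{\max}\le x_n\}$ differ by at most $1/6$. The two approximation errors therefore sum to at least $0.45-1/6>1/4$.\qed

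\subsection{Proof of Theorem \ref{thm:LR}}
Fix $\lambda>0$ and define $x$ by $2p\bar\Phi(x)=\lambda$. Then $x^2\sim2\log p$, so $x\to\infty$ and $x=o(\sqrt n)$. Part (ii) follows from Lemma \ref{lem:MD}(i) with $k=1$ and $\lambda=\alpha$, a union bound, and Proposition \ref{prop:sel}.

For (i), call two entries of $S$ \emph{close} if their rows are at graph distance at most $2$. Each entry is close to at most $p^{o(1)}$ others. Call $a$ an \emph{exceedance} if $|r_a|>x$. Let $N$ count the exceedances that are close to no other exceedance. By Lemma \ref{lem:MD}(ii) with $k=1$, two close exceedances exist with probability at most $p^{1+o(1)}e^{-(1+c)x^2/2}\to0$. Thus $\PP(\max_a|r_a|\le x)=\PP(N=0)+o(1)$.

Only tuples $(a_1,\dots,a_k)$ with no close pair contribute to the $k$th factorial moment of $N$. There are $(1-o(1))p^k$ of them, and their rows have mutually independent innovations. The row of any further entry is within distance $1$ of at most one of these $k$ rows. By both parts of Lemma \ref{lem:MD}, each such tuple is counted with probability
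\[
(1+o(1))(\lambda/p)^k+O\big(p^{o(1)}e^{-(k+c)x^2/2}\big)=(1+o(1))(\lambda/p)^k.
\]
So the factorial moments tend to $\lambda^k$, and $N$ is asymptotically Poisson with mean $\lambda$. Both distribution functions in (i) therefore tend to $e^{-\lambda}$ at $x$. As $\lambda>0$ is arbitrary, monotonicity gives uniform convergence. The coverage claim follows from Proposition \ref{prop:sel}.\qed

\section{Auxiliary lemmas}\label{app:lem}

\subsection{Smoothing}
The usual soft maximum loses a factor $\log p$ in each higher derivative. The separation in Proposition \ref{prop:gap} allows us to avoid this loss.

\begin{lemma}\label{lem:smooth}
For each bounded rectangle $E\subset\RR^S$ and each $\psi>0$, there are smooth functions $0\le f_-\le1_E\le f_+\le1$ such that
\[
|\nabla^kf_\pm|_1\le C\psi^k\quad(1\le k\le5),\qquad\EE(f_+-f_-)(Z)\le C\sqrt L/\psi.
\]
\end{lemma}

\begin{proof}
Replace $Z$ by $(Z,-Z)$. Then $\Var(Z_a-Z_b)\ge c$ for $a\ne b$. Moreover, $E$ lies between $\{M<0\}$ and $\{M\le0\}$, where $M(z)=\psi\max_a(z_a-y_a)$ for some $y$. Put
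\[
M_+=\log\sum_ae^{\psi(z_a-y_a)},\qquad M_-=\log\sum_ae^{2\psi(z_a-y_a)}-M_+,\qquad\varpi_a=e^{\psi(z_a-y_a)-M_+}.
\]
Then $M_-\le M\le M_+$ and $M_+-M_-=-\log\sum_a\varpi_a^2$. From $\partial_b\varpi_a=\psi\varpi_a(1\{a=b\}-\varpi_b)$ and $\sum_a\varpi_a=1$, induction gives $|\nabla^kM_\pm|_1\le C\psi^k$.

Take a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Set $f_+=\chi(M_-)$ and $f_-=\chi(M_++1)$. These functions have the stated ordering and derivative bounds, and
\[
f_+-f_-\le1\{|M|<2\}+1\Big\{\sum_a\varpi_a^2<e^{-1}\Big\}.
\]
Nazarov's inequality \cite{Naz} states that $\max_a(Z_a-y_a)$ falls in a given interval of length $h$ with probability at most $h(\sqrt{2\log(2p)}+2)/\min_a(\Var Z_a)^{1/2}$. This bounds the expectation of the first indicator. For the second, Gaussian integration by parts gives
\[
C\sqrt L\ge\EE\max_aZ_a\ge\EE\sum_a\varpi_aZ_a=\frac\psi2\,\EE\sum_{a,b}\varpi_a\varpi_b\Var(Z_a-Z_b)\ge c\psi\,\EE\Big(1-\sum_a\varpi_a^2\Big).
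\]
Markov's inequality finishes the proof.
\end{proof}

\subsection{An interlaced Lindeberg replacement}

\begin{lemma}\label{lem:lind}
Let $D$ be a vector of at most $e^{CL}$ functions of a transition, with $\|D_a\|\le C$, $PD=0$ and covariance $\Lambda$. Let $T_1,T_2$ be its normalized sums over independent stationary chains of lengths $n_1=qn_2$ and $n_2$. Define $U,V$ by \eqref{eq:weights} and \eqref{eq:UV}. Put $\varepsilon=n_2^{-1/2}$, take $\sqrt L\le\psi\le1/\varepsilon$, and set $w(z)=(1+|z|_\infty/\psi)^5$. Suppose that a smooth function $F$ of $z=(u,v)$ satisfies
\begin{equation}\label{eq:Fbounds}
|\nabla^kF|_1\le C\psi^kw\quad(0\le k\le5),\qquad|\nabla^2\nabla_vF|_1\le C\varepsilon\psi^4w.
\end{equation}
Then $|\EE F(U,V)-\EE F(U',V')|\le C\varepsilon^2\psi^4$ for independent $U',V'\sim N(0,\Lambda)$.
\end{lemma}

\begin{proof}
Reveal the transitions in $n_2$ cycles, each consisting of $q$ steps of chain 1 and then one step of chain 2. Let $\nu(t)$ be the chain that moves at step $t$, and let $Y_t^\nu$ be the state of chain $\nu$ after that step. Put
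\[
o_1=n_1^{-1/2}(\omega_1,-\omega_2),\qquad o_2=n_2^{-1/2}(\omega_2,\omega_1),\qquad\partial_\nu=o_{\nu,1}\nabla_u+o_{\nu,2}\nabla_v.
\]
Let $M_t$ be the martingale started at $0$ with increments $o_{\nu(t)}\otimes D(Y_{t-1}^{\nu(t)},Y_t^{\nu(t)})$. It ends at $(U,V)$. Let $N_t=\sum_{t'>t}o_{\nu(t')}\otimes\xi_{t'}$, with independent $\xi_{t'}\sim N(0,\Lambda)$, and put $F_t(z)=\EE F(z+N_t)$. Then $F_0(0)=\EE F(U',V')$.

Since $\sum_t1/n_{\nu(t)}=2$, sub-Gaussian maximal inequalities give $\EE w(M_t)+\EE w(N_t)\le C$. Since $w(z+z')\le w(z)w(z')$, each $F_t$ satisfies \eqref{eq:Fbounds}. With $\nu=\nu(t)$, formula \eqref{eq:interp} gives
\begin{equation}\label{eq:heat}
\begin{gathered}
F_{t-1}=F_t+\tfrac12\ip{\partial_\nu^2F_t}{\Lambda}+O(\psi^4w/n_\nu^2),\\
|\nabla^kF_{t-1}-\nabla^kF_t|_1\le C\psi^{k+2}w/n_\nu\qquad(k=2,3).
\end{gathered}
\end{equation}

Define tensor-valued functions of a state, entry by entry, by
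\[
H_2=\mathcal RP(D^{\otimes2}),\qquad K=P\big\{\tfrac16D^{\otimes3}+\tfrac12D\otimes H_2(y')\big\},\qquad H_3=\mathcal RK.
\]
All their entries have norm at most $C$. Consider
\[
\Xi_t=F_t(M_t)+\sum_{\nu'=1}^2\Big\{\tfrac12\ip{\partial_{\nu'}^2F_t(M_t)}{H_2(Y_t^{\nu'})}+\ip{\partial_{\nu'}^3F_t(M_t)}{H_3(Y_t^{\nu'})}\Big\}.
\]
The two correction terms have expectation $O(\varepsilon^2\psi^2)$.

We compute the conditional mean of $\Xi_t-\Xi_{t-1}$ given the past. Call a term \emph{negligible} if it is at most $C\varepsilon^2\psi^4w(M_{t-1})/n_\nu$. The expectations of negligible terms sum over $t$ to $O(\varepsilon^2\psi^4)$. By \eqref{eq:heat} and $\varepsilon\psi\le1$, replacing $F_{t-1}$ by $F_t$ in the corrections of $\Xi_{t-1}$ is negligible. The correction of the chain that does not move then changes only through $M_t$. The linear term of that change has conditional mean zero, and the remainder is negligible.

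For the moving chain, expand $F_t$, $\partial_\nu^2F_t$ and $\partial_\nu^3F_t$ about $M_{t-1}$ to orders $3$, $1$ and $0$. The remainders are negligible. Using $PD=0$ and \eqref{eq:heat}, what is left is
\[
\tfrac12\ip{\partial_\nu^2F_t}{P(D^{\otimes2})-\Lambda+PH_2-H_2}+\ip{\partial_\nu^3F_t}{K+PH_3-H_3},
\]
evaluated at $M_{t-1}$ and $Y_{t-1}^\nu$. By \eqref{eq:poisson}, this equals $\ip{\partial_\nu^3F_t(M_{t-1})}{\pi K}$. Therefore
\[
\EE F(U,V)-\EE F(U',V')=\sum_t\EE\ip{\partial_{\nu(t)}^3F_t(M_{t-1})}{\pi K}+O(\varepsilon^2\psi^4).
\]

By \eqref{eq:Fbounds}, the terms containing $\nabla_v$ total at most $C\varepsilon\psi^4\sum_tn_{\nu(t)}^{-3/2}\le C\varepsilon^2\psi^4$. There remains
\[
\sum_to_{\nu(t),1}^3\,\chi_t,\qquad\chi_t=\EE\ip{\nabla_u^3F_t(M_{t-1})}{\pi K}.
\]
By \eqref{eq:weights}, the coefficients $o_{\nu(t),1}^3$ sum to zero over each cycle, so their partial sums are at most $\varepsilon^3$ in absolute value. By \eqref{eq:heat} and a second-order expansion in the martingale increment,
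\[
|\chi_{t+1}-\chi_t|\le C\psi^5(1/n_{\nu(t)}+1/n_{\nu(t+1)}).
\]
Summation by parts bounds the remaining sum by $C\varepsilon^3\psi^5\le C\varepsilon^2\psi^4$.
\end{proof}

\subsection{A spectral expansion uniform in the dimension}
From now on $s$ is fixed. Constants may also depend on the fixed numbers of functions and of rows involved.

\begin{lemma}\label{lem:spec}
Let $\mathcal L(y,y')>0$ satisfy $P\mathcal L=1$ and $\|\mathcal L-1\|\le c$, with $c$ small. Let $\wt\PP$ be the law of the chain with operator $\wt Pg=P(\mathcal Lg)$, started from $\pi$. This chain has a unique stationary law $\wt\pi$. It is continuous in $\mathcal L$ and satisfies $|\wt\pi g-\pi g|\le C\|\mathcal L-1\|\|g\|$.

Let $g$ be a vector of a fixed number of real functions of a transition, with norms at most $C$ and $\wt\pi\wt Pg=0$. Put $H=n^{-1/2}\sum_{t=1}^ng(X_{t-1},X_t)$, and let $\Upsilon$ be the long-run covariance of $g$ under $\wt\PP$. Then $|\Upsilon|_{\max}\le C$, and for complex $|z|\le c\sqrt n$,
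\begin{equation}\label{eq:mgf}
\wt\EE e^{z^\top H}=\exp\Big\{\tfrac12z^\top\Upsilon z+O\Big(\frac{|z|+|z|^3}{\sqrt n}\Big)\Big\}+O(\rho_1^n),\qquad\rho_1=\frac{1+2\rho}3.
\end{equation}
\end{lemma}

\begin{proof}
Work on complex functions of a state with the norm $\|\cdot\|$, and let $\Pi f=\pi f$. By Proposition \ref{prop:mix}, the resolvent
\[
(\lambda-P)^{-1}=\frac\Pi{\lambda-1}+\sum_{h\ge0}\frac{P^h-\Pi}{\lambda^{h+1}}
\]
has norm at most $C$ on $\{|\lambda|\ge\rho_1,\ |\lambda-1|\ge(1-\rho)/3\}$. The operator $P_\zeta f=P\{\mathcal Le^{\zeta^\top g}f(y')\}$ is analytic in $\zeta$, and $\|P_\zeta-P\|\le C(\|\mathcal L-1\|+|\zeta|)$ for $|\zeta|\le c$. By a Neumann series, its resolvent on the same set is within $C\|P_\zeta-P\|$ of that of $P$. Integrating over the two boundary circles gives
\[
P_\zeta^n=\lambda(\zeta)^n\Pi_\zeta+O(\rho_1^n).
\]
Here $\Pi_\zeta$ is a rank-one projection within $C\|P_\zeta-P\|$ of $\Pi$, and $|\lambda(\zeta)-1|<1/3$. Both are analytic in $\zeta$ and continuous in $\mathcal L$.

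At $\zeta=0$ we have $\lambda(0)=1$ and $\Pi_0f=\wt\pi f$, which proves the claims on $\wt\pi$. Next, $\wt\EE e^{\sqrt n\zeta^\top H}=\pi P_\zeta^n1$. Differentiating at zero and letting $n\to\infty$ shows that $\log\lambda$ has gradient $0$ and Hessian $\Upsilon$ there. Cauchy's estimates bound $\Upsilon$, and they give $\log\lambda(\zeta)=\frac12\zeta^\top\Upsilon\zeta+O(|\zeta|^3)$ and $\pi\Pi_\zeta1=1+O(|\zeta|)$. Set $\zeta=z/\sqrt n$.
\end{proof}

\subsection{Joint moderate deviations of likelihood roots}

\begin{lemma}\label{lem:MD}
Fix $k$, and let $x\to\infty$ with $\eta=x/\sqrt n\to0$. Let $a_l=(i_l,j_l)\in S$, $l\le k$, lie in distinct rows whose innovations $e_{t,i_l}$ are mutually independent. The following hold uniformly over such entries and over models satisfying A1--A3.

(i) $\PP(\min_l|r_{a_l}|>x)=(1+o(1))\{2\bar\Phi(x)\}^k$.

(ii) Let $b=(i,j)\in S$ be a further entry such that $e_{t,i}$ is independent of $e_{t,i_l}$ for all but at most one $l$. Then, for large $n$, $\PP(\min_l|r_{a_l}|>x,\ |r_b|>x)\le e^{-(k+c)x^2/2}$.
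\end{lemma}

\begin{proof}
\emph{Step 1: local quadratic expansion.}
Let $\mathcal E$ be the event that, in each row $i$ involved, every empirical cell frequency of $(X_{t-1,S_i},X_{t,i})$ is within $C_1\eta$ of its mean. By \eqref{eq:conc}, $\PP(\mathcal E^c)\le e^{-(k+1)x^2}$ for a large constant $C_1$. This is negligible in both claims.

Fix an entry $(i,j)$ and drop the index $i$. The information matrix $I=\pi[\phi\phi^\top/\{m(1-m)\}]$ has eigenvalues in $[c,C]$. Put $v=I^{-1}\iota_j/(I^{-1})_{jj}^{1/2}$, and let the subscript $-j$ delete index $j$. Block inversion gives, for every $\xi$,
\begin{equation}\label{eq:schur}
\xi^\top I^{-1}\xi-\xi_{-j}^\top(I_{-j,-j})^{-1}\xi_{-j}=(v^\top\xi)^2.
\end{equation}

On $\mathcal E$ we have $|\nabla\ell(\theta)|\le Cn\eta$, and $-\nabla^2\ell(\vartheta)/n=I+O(\eta+|\vartheta-\theta|)$ for $|\vartheta-\theta|\le c$. By concavity, the free maximizer and the maximizer under $\vartheta_j=\theta_j$ both lie within $C\eta$ of $\theta$. On a ball of radius $O(\eta)$ about $\theta$, the function $\ell$ lies between its quadratic expansions with Hessians $-n(1\pm C\eta)I$.

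Take any $\vartheta=\theta+O(\eta)$, and put $\xi=n^{-1/2}\nabla\ell(\vartheta)$ and $\xi^0=n^{-1/2}\nabla_{-j}\ell(\theta)$. Expand the free maximum about $\vartheta$ and the constrained maximum about $\theta$. On $\mathcal E$ this gives
\begin{equation}\label{eq:quad}
\begin{gathered}
r^2=2\{\ell(\vartheta)-\ell(\theta)\}+\xi^\top I^{-1}\xi-\xi^{0\top}(I_{-j,-j})^{-1}\xi^0+O\{\eta(|\xi|^2+|\xi^0|^2)\},\\
\sqrt n(\wh\theta-\vartheta)=I^{-1}\xi+O(\eta|\xi|).
\end{gathered}
\end{equation}

\emph{Step 2: proof of (ii).}
Take $\vartheta=\theta$. On $\mathcal E$ we get $r_a^2=M_a^2+O(\eta x^2)$, where $M_a=n^{-1/2}v^\top\nabla\ell(\theta)$ is a normalized sum of stationary martingale differences of variance one. Two such sums are uncorrelated if their rows have independent innovations. In all other cases their correlation is at most $1-c$ in absolute value. Across rows this follows from the bound on $\Omega$ in Proposition \ref{prop:gap}, and within a row from the eigenvalue bounds on $I$.

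Relabel so that $M_b$ is uncorrelated with $M_{a_2},\dots,M_{a_k}$. Fix signs $\sigma_0,\dots,\sigma_k$, and put $\varrho=\Cov(\sigma_0M_b,\sigma_1M_{a_1})$. The variable
\[
\frac{\sigma_0M_b+\sigma_1M_{a_1}}{1+\varrho}+\sum_{l\ge2}\sigma_lM_{a_l}
\]
has variance $\varsigma=k-1+2/(1+\varrho)\in[k+c,C]$. On the event in (ii) intersected with $\mathcal E$, it exceeds $(1-o(1))\varsigma x$ for some choice of signs. Chernoff's bound, using \eqref{eq:mgf} with $\mathcal L=1$ and $z=x$, bounds this probability by $\exp\{-(1-o(1))\varsigma x^2/2\}$. Summing over the signs proves (ii).

\emph{Step 3: a change of measure.}
For (i), fix signs $\sigma_l$. It suffices to prove
\begin{equation}\label{eq:goal}
\PP(\sigma_lr_{a_l}>x\text{ for all }l)=(1+o(1))(2\pi)^{-k/2}x^{-k}e^{-kx^2/2}.
\end{equation}
For small $h=(h_1,\dots,h_k)$, put $\vartheta_l=\theta_{i_l}+h_l$. Let $\lambda_l(y,y')$ be the one-step log-likelihood ratio of $\vartheta_l$ to $\theta_{i_l}$ in row $i_l$, and let $\mathcal L=\exp\sum_l\lambda_l$. The $X_{1,i_l}$ are independent given $X_0$, so $P\mathcal L=1$. As $\mathcal L$ involves boundedly many bits, $\|\mathcal L-1\|\le C|h|$. Thus Lemma \ref{lem:spec} applies; write $\pi_h$ for $\wt\pi$. Under $\wt\PP$, the $X_{t,i_l}$ are conditionally independent Bernoulli variables with means $\vartheta_l^\top\phi_{i_l}(X_{t-1})$.

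Drop the index $l$, and put $I_h=\pi_h[\phi\phi^\top/\{m(1-m)\}]=I+O(|h|)$. Consider the vector $h'=t\sigma I_h^{-1}\iota_j$, where $t>0$ is determined by
\[
\pi_h\operatorname{kl}\big(m+h'^\top\phi\,\big\|\,m\big)=\eta^2/2
\]
and $\operatorname{kl}$ is the Bernoulli divergence. The left side is strictly increasing in $t$ and equals $\frac12h'^\top I_hh'+O(|h'|^3)$. So $h\mapsto(h_1',\dots,h_k')$ is continuous and maps the ball $\{|h|\le c\}$ into $\{|h|\le C\eta\}$. By Brouwer's theorem it has a fixed point, which we use from now on. At this point $h_l/\eta=\sigma_lv_l+O(\eta)$.

\emph{Step 4: the roots under the new measure.}
For a function $g$ of a transition, put
\[
\mathbb G(g)=n^{-1/2}\sum_{t=1}^n\{g(X_{t-1},X_t)-\pi_h\wt Pg\}.
\]
In row $i_l$, let $\dot\ell_\theta$ and $\dot\ell_\vartheta$ be the one-step scores. Let $H$ collect, over all $l$, the variables
\[
\xi_l=\mathbb G(\dot\ell_\vartheta),\qquad T_l=\mathbb G(\lambda_l/\eta),\qquad\mathbb G\{(\dot\ell_\theta-\dot\ell_\vartheta)/\eta\},\qquad\mathbb G\{(\lambda_l-h_l^\top\dot\ell_\vartheta)/\eta^2\}.
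\]
All these functions are bounded by $C$ and involve boundedly many bits. Put $R=1+|H|_\infty$. On $\mathcal E$ we have $R\le Cx$, because the stationary means under the two measures differ by $O(\eta)$.

The score $\dot\ell_\vartheta$ has new stationary mean zero, so $\xi_l$ is the vector $\xi$ of \eqref{eq:quad}. The score $\dot\ell_\theta$ has new stationary mean $I_hh_l$, which is a multiple of $\iota_j$. Hence $\xi^0=\xi_{-j}+O(\eta R)$. Furthermore,
\[
\ell(\vartheta)-\ell(\theta)=x^2/2+xT_l,\qquad T_l=\sigma_lv_l^\top\xi_l+O(\eta R).
\]
By \eqref{eq:schur} and \eqref{eq:quad}, on $\mathcal E$,
\[
r_{a_l}^2=(x+T_l)^2+O(\eta R^2),\qquad\frac{\sigma_l\sqrt n(\wh\theta_j-\theta_j)}{(I^{-1})_{jj}^{1/2}}=x+T_l+O(\eta x).
\]
If $\sigma_lr_{a_l}>x$, the first relation gives $|x+T_l|\ge x/2$, and the second then gives $x+T_l\ge x/2$. Writing $W_l=xT_l$, we conclude that on $\mathcal E$
\begin{equation}\label{eq:incl}
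W_l>C\eta R^2\ \Longrightarrow\ \sigma_lr_{a_l}>x\ \Longrightarrow\ W_l>-C\eta R^2.
\end{equation}
Also $d\PP/d\wt\PP=\exp(-kx^2/2-\sum_lW_l)$.

\emph{Step 5: a local limit theorem.}
Under $\wt\PP$ the $\xi_l$ are mutually uncorrelated martingales. Their long-run covariances are within $O(\eta)$ of the information matrices. So the block of $\Upsilon$ belonging to $T=(T_l)$ is the identity matrix plus $O(\eta)$. For bounded real $t$ and real $|u|\le Cx$, \eqref{eq:mgf} now gives
\[
|\wt\EE e^{u^\top H+\mathrm it^\top W}|\le Ce^{C|u|^2-x^2|t|^2/4}+C\rho_1^n.
\]

Let $\varphi\ge0$ be a product of Fej\'er kernels, scaled to be at least one on the unit cube. Its Fourier transform has compact support. Fourier inversion gives $\wt\EE\{e^{u^\top H}\varphi(W-w_0)\}\le Cx^{-k}e^{C|u|^2}$ for every $w_0$. Taking $u=\pm cK$ times each unit vector, we find that for every translate $\mathcal Q$ of the unit cube
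\begin{equation}\label{eq:local}
\wt\PP(W\in\mathcal Q,\ R\ge K)\le Cx^{-k}e^{-cK^2}\qquad(1\le K\le Cx).
\end{equation}

Next take $u=0$ and any dilation of $\varphi$. Fourier inversion, \eqref{eq:mgf} and dominated convergence give, for each fixed $t$,
\[
x^k\,\wt\EE\{\varphi(W)e^{\mathrm it^\top W}\}\to(2\pi)^{-k/2}\int\varphi(w)e^{\mathrm it^\top w}\,dw.
\]
By L\'evy's continuity theorem, $x^k\wt\PP(W\in\mathcal Q)\to(2\pi)^{-k/2}\operatorname{vol}(\mathcal Q)$ for each fixed bounded rectangle $\mathcal Q$. Use \eqref{eq:local} with $K=1$ to control the tails. For every deterministic $\epsilon_n\to0$, we obtain
\begin{equation}\label{eq:LLT}
x^k\,\wt\EE\big(e^{-\sum_lW_l};\ \min_lW_l>\epsilon_n\big)\to(2\pi)^{-k/2}.
\end{equation}

\emph{Step 6: conclusion.}
Fix a large integer $K$. Split the range of $W$ into unit cubes and the range of $R$ into unit intervals. By \eqref{eq:local}, for large $n$,
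\[
x^k\,\wt\EE\big(e^{-\sum_lW_l};\ K\le R\le Cx,\ \min_lW_l>-C\eta R^2\big)\le C\sum_{K'\ge K}e^{C\eta(K'+1)^2-cK'^2}\le Ce^{-cK^2/2}.
\]
On $\{R<K\}$ both thresholds in \eqref{eq:incl} are at most $C\eta K^2\to0$ in absolute value. By \eqref{eq:local}, restricting the expectation in \eqref{eq:LLT} to $\{R<K\}$ changes its left side by at most $Ce^{-cK^2}$. The change of measure therefore gives
\[
\limsup_n\big|x^ke^{kx^2/2}\,\PP(\sigma_lr_{a_l}>x\text{ for all }l)-(2\pi)^{-k/2}\big|\le Ce^{-cK^2/2}.
\]
Letting $K\to\infty$ proves \eqref{eq:goal}. The argument applies along any sequence of admissible models and entries, so the convergence is uniform.
\end{proof}

\end{document}
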